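# One Loss or None for Evaluating Behavioral Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A behavioral model predicts a distribution over actions, and a loss function compares that prediction with data. d'Eon, Greenwood, Leyton-Brown and Wright proposed axioms for such losses. They asked whether axioms can select a single loss, and whether the theory extends to continuous actions. We answer both questions for actions in a metric space. We define Pareto improvements through optimal transport, and require that expected loss not depend on sample size. For unordered actions (unless there are exactly three) and for real-valued actions, exactly one loss satisfies the resulting axioms: the unbiased energy loss. For unordered actions it is a bias-corrected squared L2 error. In the plane no loss does: at every sample size, every strictly proper loss penalizes some Pareto improvement. In general, a geodesic space admits exactly one loss if it is a tree, and none otherwise. We also determine the finite metric spaces on which the original axioms can be met.

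## 1 Introduction

Interpretable models of human behavior are rarely exact, so evaluating them means comparing imperfect predictions. Proper loss functions agree that the true distribution is best, but they disagree about these comparisons. The choice of loss can therefore decide which model a study favors.

d'Eon et al. (2024) approached this choice axiomatically. Their central requirement is that a loss reward *Pareto improvements*, which move every predicted probability toward its target. They found an infinite family of losses satisfying their axioms and recommended its best-known member, squared L2 error. They closed with two questions. Can an axiomatic argument select one loss? And what should be used for continuous actions?

We make two main changes to their framework. First, actions carry a distance, and an improvement is a step along a shortest transport route to the target. When all actions are equally far apart, this is their definition. Second, invariance to sample size is imposed on the expected loss instead of the realized loss, so that a model does not look better merely because more participants were recruited. We also require continuity, fix the units of the loss, and allow ties in one axiom.

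These axioms leave **one loss or none** on every geodesic space. On trees, including the real line, they force the unbiased energy loss. They also force it for any number of unordered actions other than three, which is a real exception. We assume no differentiability and no scoring-rule or Bregman form. On every other geodesic space, including $\mathbb R^k$ for $k\ge2$, alignment with the true distribution is already impossible on its own, even for discontinuous losses that use the whole dataset in an arbitrary way.

*The statistician's view: unbiased estimation.* The loss we characterize is known. It is the unbiased estimator of the energy distance (Székely and Rizzo 2013). For categorical data it appears in Mimori et al. (2021), and Ferro (2014) applies the same correction to ensemble forecasts. Frongillo, Kimpara and Waggoner (2022) use polynomial structure to determine which divergences are expected values of sample losses. Our uniqueness proof begins from that observation and from Halmos (1946). Earlier uniqueness results start within a restricted class: Selten (1998) selects the Brier score among scoring rules, and Bellemare et al. (2017) select the Cramér distance among powers of $L^r$ distances between distribution functions.

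*The forecaster's view: sensitivity to distance.* Epstein (1969) and Staël von Holstein (1970) built proper scoring rules that reward near misses on a line. Friedman (1983) asked that expected scores rank *all* forecasts as some metric does, and Nau (1985) showed that this fails for the $L_1$ metric. Oddie (2019) found a conflict between propriety and a principle of proximity to a single true state. Our alignment axioms constrain only forecasts on a common shortest route to the truth, and can be met for the $L_1$ metric. They descend from the componentwise conditions of Lambert, Pennock and Shoham (2008) and Fissler and Ziegel (2019), whose separability results anticipate Step 2 of our uniqueness proof.

*The geometer's view: transport on trees.* The Wasserstein distance respects geometry but is improper in finite samples (Thorarinsdottir, Gneiting and Gissibl 2013; Bellemare et al. 2017). Those results concern particular losses. Ours shows that in two dimensions no proper loss retains even monotonicity along transport routes. Trees are also the spaces whose transport norm embeds isometrically in $L_1$ (Godard 2010). Our classification of finite spaces uses the splits that Buneman (1971) introduced to reconstruct trees.

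## 2 Setup and Existing Losses

Let $(A,\rho)$ be a metric space of at least two actions. Let $\Delta(A)$ be the finitely supported distributions on $A$, and let $\delta_a$ be the point mass at $a$. A dataset $y\in A^n$ has empirical distribution $\bar p(y)$. A loss $L$ assigns a real number $L(f,y)$ to a prediction $f$ and a dataset. We write
$$F_n(f,p)=\mathbb E_{y\sim p^n}L(f,y).$$

For a signed measure $z$ of total mass zero, let $\|z\|=\sup\int h\,dz$ over 1-Lipschitz functions $h$. By Kantorovich–Rubinstein duality, $\|\mu-\nu\|$ is the least cost of transporting $\mu$ to $\nu$ whenever these are nonnegative measures of equal mass. Two cases are basic.

- For **unordered actions**, $\rho(a,b)=2$ whenever $a\ne b$, and $\|\cdot\|$ is the $\ell_1$ norm.
- For **real actions**, $A\subseteq\mathbb R$ and $\rho(a,b)=|a-b|$. Then $\|f-g\|=\int|f_t-g_t|\,dt$, where $f_t=f((-\infty,t])$.

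We normalize the **energy distance** as
$$\mathcal E(f,p)=\mathbb E\rho(X,Y)-\tfrac12\mathbb E\rho(X,X')-\tfrac12\mathbb E\rho(Y,Y'),$$
with $X,X'\sim f$ and $Y,Y'\sim p$ independent. The loss $\mathcal E(f,\bar p(y))$ is the **squared L2 error** for unordered actions and the **Cramér distance** for real actions. The average of $\mathcal E(f,\delta_{y_i})$ is, respectively, the **Brier score** and the **continuous ranked probability score** (CRPS). The **Wasserstein loss** is $\|f-\bar p(y)\|$. Finally, for $n\ge2$ the **unbiased energy loss** is
$$L^*(f,y)=\mathcal E(f,\bar p(y))-\frac{1}{2n^2(n-1)}\sum_{i,j}\rho(y_i,y_j).$$
Its expected value is $\mathcal E(f,p)$.

## 3 Axioms for an Ideal Loss Function

**Definition 3.1.** A distribution $f$ is a *Pareto improvement* over $g$ with respect to $p$, written $f\succ_p g$, if $f\ne g$ and
$$\|p-g\|=\|p-f\|+\|f-g\|.$$

For unordered actions, this says that each $f(a)$ lies between $g(a)$ and $p(a)$, as in d'Eon et al. For real actions, it says the same about distribution functions. In any space, one obtains an improvement by optimally matching predicted actions to true ones and then correcting some of the mismatches.

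***Alignment axioms.*** We keep both alignment axioms of d'Eon et al.

**Axiom (Distributional Pareto-Alignment, DPA).** If $f\succ_p g$, then $F_n(f,p)<F_n(g,p)$.

**Axiom (Sample Pareto-Alignment, SPA).** If $f\succ_{\bar p(y)}g$, then $L(f,y)<L(g,y)$.

The case $f=p$ of DPA is *strict propriety*.

***Interpretability axioms.*** The next axiom is their counterfactual Pareto-regularity (CPR), with a weak inequality in place of a strict one.

**Axiom (Weak CPR, WCPR).** If $y$ and $y'$ have equal size and $\bar p(y)\succ_f\bar p(y')$, then $L(f,y)\le L(f,y')$.

Their two remaining axioms require that the loss depend on $y$ only through $\bar p(y)$ (EDS) and that $L(\bar p(y),y)=0$ (ZM). These axioms charge sampling noise to the model. If ten actions are equally likely, the *true* model has expected squared L2 error $0.09$ with 10 participants and $0.009$ with 100. We use the following axioms instead.

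**Axiom (Sample-Size Invariance, SSI).** $L$ does not depend on the order of the observations, and $F_n$ does not depend on $n$.

**Axiom (Units, UN).** For all actions $a$ and $b$, $L(\delta_a,(b,b))=\rho(a,b)$.

UN says that when prediction and data are both deterministic, the loss is the distance between them. Thorarinsdottir et al. (2013) discuss this requirement and credit it to Ferson and coauthors. For unordered actions, any loss that satisfies SPA and ignores the names of actions satisfies UN after a positive affine transformation.

**Definition 3.2.** A loss on datasets of size $n\ge2$ is *ideal* if it satisfies DPA, SPA, WCPR, SSI and UN, and $L(\cdot,y)$ is continuous on $\Delta(B)$ for every finite $B\subseteq A$.

By the *original axioms* we mean DPA, SPA, CPR, EDS and ZM for all $n\ge1$, read with Definition 3.1.

## 4 One Loss or None

We call $\rho$ a *tree metric* if all $a,b,a',b'$ satisfy the four-point condition
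$$\rho(a,b)+\rho(a',b')\le\max\{\rho(a,a')+\rho(b,b'),\ \rho(a,b')+\rho(a',b)\}.$$
A finite metric satisfies this condition exactly when it is the path-length metric of a tree with positive edge lengths whose vertices include the actions. The tree is unique if every vertex that is not an action has degree at least three (Buneman 1971, 1974). A *hidden fork* is a vertex of this tree that has degree exactly three and is not an action.

**Theorem 4.1 (One loss).** *Let $\rho$ be a tree metric.*

1. *$L^*$ is ideal.*
2. *If every finite subset of $A$ lies in a finite subset with no hidden fork, then $L^*$ is the only ideal loss. This remains true if DPA is dropped.*
3. *If $A$ is finite and has a hidden fork, there are infinitely many ideal losses.*

The proof is in Appendix B. The axioms first reduce the expected loss to a weighted sum of squares over the edges, with weights that may depend on the prediction. The main work is to show that SPA forces these weights to be constant.

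**Corollary 4.2.** *Write $q=\bar p(y)$. For unordered actions with $|A|\neq3$, the only ideal loss is*
$$\sum_a\Big[(f(a)-q(a))^2-\frac{q(a)(1-q(a))}{n-1}\Big].$$
*For real actions, the only ideal loss is*
$$\int\Big[(f_t-q_t)^2-\frac{q_t(1-q_t)}{n-1}\Big]dt .$$
*The second statement also holds on the class of all distributions on $\mathbb R$ with finite mean, among losses that are $\|\cdot\|$-continuous in the prediction.*

The correction terms depend only on the data. The axioms thus force the *ranking* of models given by squared L2 error or by CRPS, and they also determine the number to report. The exception at three actions disappears if the loss must extend to a fourth.

Away from trees, the situation reverses. A space is *geodesic* if any two points are joined by an isometric copy of an interval.

**Theorem 4.3 (No loss).** *Fix any $n\ge1$, and let $L$ be any loss that is strictly proper at size $n$. In each of the following settings there are $f\succ_p g$ with $F_n(f,p)>F_n(g,p)$.*

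1. *$A$ is geodesic and $\rho$ is not a tree metric.*
2. *$A$ contains an isometric copy of a cycle graph with at least four vertices. An example is a pair of binary choices under Hamming distance.*
3. *$A$ is Euclidean $\mathbb R^k$ with $k\geq2$, and predictions and true distributions are restricted to smooth positive densities with finite mean. Here we assume that $F_n$ is finite, and continuous in the prediction on finite-dimensional affine families.*
4. *$A$ is Euclidean $\mathbb R^k$ with $k\ge2$, and improvements are defined by the cost $|a-b|^r$ for some $r>1$. That is, $f\succ_p g$ means that $f\ne g$ and $f=g+\sum_{a,b}\pi'(a,b)(\delta_b-\delta_a)$, where $0\le\pi'\le\pi$ for an optimal plan $\pi$ from $g$ to $p$.*

The proof is in Appendix C. Its idea is that mass can be sent around a loop. Alignment forces the expected loss to be nonincreasing in each direction along the loop, and these directions sum to zero. All the distributions involved have a common support, so infinite penalties for unpredicted actions do not help.

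**Corollary 4.4.** *A geodesic space has exactly one ideal loss if its metric is a tree metric, and none otherwise.*

A finite space can support aligned losses without being a tree. A nonempty proper subset $S\subset A$ is a *Buneman split* if
$$\rho(a,a')+\rho(b,b')<\rho(a,b)+\rho(a',b')\qquad\text{for all }a,a'\in S,\ b,b'\notin S,$$
where $a=a'$ and $b=b'$ are allowed.

**Theorem 4.5.** *For a finite metric space, the following are equivalent.*

1. *Some loss satisfies the original axioms.*
2. *Some loss satisfies DPA at $n=1$.*
3. *Every two distinct actions are separated by a Buneman split.*

The proof is in Appendix D.

## 5 Evaluating Existing Loss Functions

Table 1 shows how common losses fare when $A=\mathbb R$. The positive entries follow from the definitions and the first part of Appendix B.

| Axiom | Squared L2 | Wasserstein | CRPS | Cramér | $L^*$ |
|---|:-:|:-:|:-:|:-:|:-:|
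| DPA | – | – | ✓ | ✓ | ✓ |
| SPA | – | ✓ | ✓ | ✓ | ✓ |
| WCPR | – | ✓ | – | ✓ | ✓ |
| SSI | – | – | ✓ | – | ✓ |
| UN | – | ✓ | ✓ | ✓ | ✓ |

*Table 1: Losses for real actions.*

*Squared L2 error.* Suppose every player of a traveler's dilemma claims 300. Predicting $\delta_{299}$ improves on predicting $\frac12\delta_{180}+\frac12\delta_{299}$, yet it raises the squared L2 error from $1.5$ to $2$. This violates DPA, SPA and UN. Exchanging prediction and data violates WCPR.

*Wasserstein and Cramér losses.* Like squared L2 error, both give a nondeterministic true model a positive expected loss that vanishes as $n$ grows, which violates SSI. On two actions the Wasserstein loss is proportional to mean absolute error, which d'Eon et al. show is improper.

*CRPS.* On the actions $\{0,1\}$, the prediction $(0.6,0.4)$ receives $0.24$ when it matches the data exactly, but $0.16$ when every participant plays 0. This violates WCPR. Together with the Cramér distance, it shows that uniqueness needs both WCPR and SSI.

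*Energy distance in the plane.* Here is an instance of Theorem 4.3.

**Example 5.1.** Let
$$p=\tfrac14\delta_{(3,0)}+\tfrac34\delta_{(0,4)},\qquad g=\tfrac14\delta_{(0,0)}+\tfrac34\delta_{(3,4)},\qquad f=\tfrac14\delta_{(3,0)}+\tfrac34\delta_{(3,4)}.$$
The model $g$ misplaces each of two groups by distance 3. The model $f$ gets the smaller group exactly right and is otherwise identical, and $f\succ_p g$. Nevertheless $\mathcal E(f,p)=27/16$ exceeds $\mathcal E(g,p)=24/16$.

## 6 Conclusions

For unordered or real-valued actions, Pareto axioms and sample-size invariance identify a single loss, apart from the exception at three unordered actions. This supports the ranking that d'Eon et al. recommended, and indicates that its reported value should be corrected for bias. For actions in two or more dimensions, an analyst must give up either strict propriety or the guarantee that corrections are never penalized.

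*Limitations and future work.* The loss $L^*$ can be negative on a given dataset, and it violates EDS and ZM. Our uniqueness proof uses SSI down to $n=2$, and we have not classified losses that satisfy it only from some larger size onward. Part 4 of Theorem 4.3 concerns correcting part of the mass, and does not address moving all mass simultaneously at constant speed. It would also be useful to know how small the unavoidable misalignment in the plane can be made.

# Appendices

Appendix A collects facts about transport and trees. Appendix B proves Theorem 4.1 and Corollary 4.2. Appendix C proves Theorem 4.3 and Corollary 4.4. Appendix D proves Theorem 4.5.

## A Preliminaries

Call signed measures $u,v$ of mass zero *compatible* if $\|u+v\|=\|u\|+\|v\|$. In that case $\|su+tv\|=s\|u\|+t\|v\|$ for all $s,t\ge0$. Indeed, for $s\ge t$ we have $\|su+tv\|\ge s\|u+v\|-(s-t)\|v\|$, and the other case is symmetric. So any two nonnegative combinations of $u$ and $v$ are compatible.

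The relation $f\succ_p g$ says that $f-g$ is nonzero and compatible with $p-f$. It is therefore *unchanged by a common translation* of $f$, $g$ and $p$.

A *move* is a vector $u_{ab}=\delta_b-\delta_a$. Comparing the two ways to match $a,a'$ with $b,b'$ shows that
$$u_{ab},\,u_{a'b'}\text{ are compatible}\iff\rho(a,b)+\rho(a',b')\le\rho(a,b')+\rho(a',b).\tag{1}$$
For a symmetric bilinear form $Q$, write $Q(z)=Q(z,z)$. Expanding gives
$$2Q(u_{ab},u_{a'b'})=Q(u_{ab'})+Q(u_{a'b})-Q(u_{aa'})-Q(u_{bb'}).\tag{2}$$

Now let $A$ be finite with a tree metric. Root its tree at an action $o$. For an edge $e$, let $\ell_e$ be its length, and let $z_e$ be the mass that a measure $z$ places below it. The standard formula for transport on a tree (e.g., Evans and Matsen 2012) is $\|z\|=\sum_e\ell_e|z_e|$. Hence $u,v$ are compatible exactly when $u_ev_e\ge0$ for all $e$, and
$$f\succ_p g\iff f\ne g\text{ and each }f_e\text{ lies between }g_e\text{ and }p_e.\tag{3}$$

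The *path* of $u_{ab}$ is the set of edges between $a$ and $b$. Every edge $e$ has a *witness pair*: two moves $u,u'$ with $u_e=u'_e=1$ whose paths share no other edge. This is because each endpoint of $e$ either is an action or has two further edges leading to actions.

**Lemma A.1.** *Let $Q$ be a symmetric bilinear form on vectors of mass zero that vanishes on every pair of moves with edge-disjoint paths. Then $Q(z)=\sum_e w_ez_e^2$, where $w_e=Q(u,u')$ for any witness pair of $e$.*

*Proof.* Let $a\wedge b$ be the lowest common ancestor of $a$ and $b$, and put $\Gamma(a,b)=Q(u_{oa},u_{ob})$. If $a\wedge b=a\wedge b'$, the paths of $u_{oa}$ and $u_{bb'}$ are edge-disjoint, so $\Gamma(a,b)=\Gamma(a,b')$.

Fix a vertex $c$. Group the actions below $c$ by the child branch containing them, and let $c$ form its own group if it is an action. Then $a\wedge b=c$ exactly when $a,b$ lie in different groups or $a=b=c$. These pairs are the edges of a nonempty connected graph, so $\Gamma$ takes one value $\gamma(c)$ on them. Also $\gamma(o)=0$.

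Let $w_e$ be the increase of $\gamma$ down the edge $e$. Then $\Gamma(a,b)=\sum_ew_e(u_{oa})_e(u_{ob})_e$. The moves $u_{oa}$ span the space, which gives the formula for $Q$. Evaluating it on a witness pair gives $w_e$. ∎

## B Proof of Theorem 4.1

Write $\sigma(x)=x(1-x)$. Each instance of an axiom involves finitely many actions, and the axioms pass to subsets of $A$. We may therefore assume that $A$ is finite.

### Part 1: Existence

The distance $\rho(a,b)$ is the total length of the edges separating $a$ from $b$. Thus, with $q=\bar p(y)$,
$$\mathcal E(f,p)=\sum_e\ell_e(f_e-p_e)^2,\qquad L^*(f,y)=\sum_e\ell_e\Big[(f_e-q_e)^2-\frac{\sigma(q_e)}{n-1}\Big].\tag{4}$$
Since $nq_e$ is binomial, each bracket has expectation $(f_e-p_e)^2$. This gives SSI. SPA and DPA follow from (3), and UN and continuity are immediate.

For WCPR, put $x=f_e$ and $k=nq_e$. The bracket equals $x^2-2xk/n+k(k-1)/(n(n-1))$. Raising $k$ by one changes it by
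$$\frac2n\Big(\frac{k}{n-1}-x\Big).$$
For $0\le k<n$ we have $k/n\le k/(n-1)\le(k+1)/n$. The change is therefore nonnegative if $k\ge nx$, and nonpositive if $k+1\le nx$. So no bracket increases when $q_e$ moves toward $f_e$ without passing it. ∎

### Part 2: Uniqueness

SPA constrains the loss only at rational distributions, and the constraint weakens as the denominator grows. The next lemma lets us add up such constraints.

**Lemma B.1.** *Let $0=\theta_0<\dots<\theta_M=1$ be the fractions with denominator at most $R$, and let $b_i$ be the reduced denominator of $\theta_i$. As $R\to\infty$, the largest gap tends to zero and*
$$\sum_i\max(b_i,b_{i+1})(\theta_{i+1}-\theta_i)^2\to0.$$

*Proof.* Every gap is at most $1/R$. Consecutive Farey fractions differ by $1/(b_ib_{i+1})$, so the $i$th term equals $(\theta_{i+1}-\theta_i)/\min(b_i,b_{i+1})$. Fix $K$. The terms with $\min(b_i,b_{i+1})>K$ sum to at most $1/K$. There are at most $2(K+1)^2$ other terms, each at most $1/R$. Let $R\to\infty$ and then $K\to\infty$. ∎

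Suppose there is no hidden fork, and let $L$ be a continuous loss satisfying SPA, WCPR, SSI and UN. Call a distribution *interior* if it has full support.

**Step 1: The expected loss determines the loss.** Let
$$F(f,p)=F_2(f,p)=\sum_{a,b}p(a)p(b)L(f,(a,b)),$$
which is jointly continuous. By SSI, $L(f,y)$ and the average of $L(f,(y_i,y_j))$ over $i\ne j$ are functions of the action counts with the same expectation under every $p$. Multinomial probabilities are linearly independent functions of $p$, so the two functions are equal. Evaluating the average gives, for $q=\bar p(y)$,
$$L(f,y)=F(f,q)-\frac{V(f,q)}{n-1},\qquad V(f,q)=\sum_aq(a)F(f,\delta_a)-F(f,q).\tag{5}$$

Replicate a dataset and let $n\to\infty$. For rational $p$, SPA becomes
$$f\succ_p g\implies F(f,p)\le F(g,p).\tag{6}$$
A small common translation makes any interior $p$ rational, so by continuity (6) holds for all interior $f,g,p$. Likewise, WCPR gives $F(f,f)\le F(f,p)$ for rational $f,p$, and hence for all $f,p$.

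**Step 2: The expected loss is a sum over edges.** For interior $f$, the quadratic $F(f,\cdot)$ is minimized at $f$. So
$$F(f,p)=F(f,f)+Q_f(p-f),\qquad Q_f(z)=\sum_{a,b}z(a)z(b)L(f,(a,b)).$$
The forms $Q_f$ are continuous in $f$ and uniformly bounded. By (6), $F(p,p)\le F(f,p)\le F(f,f)+O(\|p-f\|^2)$. Exchanging $f$ and $p$ shows that $f\mapsto F(f,f)$ has derivative zero. It is therefore constant, and by continuity and UN the constant is zero.

Let $u,v$ be compatible and let $s>0$. Apply (6) to the predictions $f+\varepsilon su$ and $f$, with $p=f+\varepsilon(su+v)$. This gives $Q_{f+\varepsilon su}(v)\le Q_f(su+v)$. Letting $\varepsilon\to0$ and then $s\to0$ yields $Q_f(u,v)\ge0$.

If two moves $u,u'$ have edge-disjoint paths, then both $u$ and $-u$ are compatible with $u'$, so $Q_f(u,u')=0$. By Lemma A.1, for interior $f$,
$$F(f,p)=\sum_ew_e(f)(p_e-f_e)^2,\qquad V(f,q)=\sum_ew_e(f)\,\sigma(q_e).\tag{7}$$
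Each $w_e$ is continuous. It is also nonnegative, because witness pairs are compatible.

**Step 3: An integral identity.** Fix a nonzero move $u$ with path $P$. Take interior $f,q$ with $f_e=q_e$ for all $e\in P$. Put $z=q-f$, $f^t=f+tu$ and $q^t=q+tu$. Below, $s$, $t$ and $T$ range over the open interval on which both translates are interior.

By (3), $f^t\succ_{q^t}f^s$ for $s\ne t$. By (7),
$$F(f^s,q^t)=Q_{f^s}(z)+(t-s)^2Q_{f^s}(u).$$
Let $C>0$ be an upper bound for $Q_{f^s}(u)$. Then (6) gives $Q_{f^t}(z)\le Q_{f^s}(z)+C(t-s)^2$ for all $s,t$, so $Q_{f^t}(z)$ is constant in $t$. Hence
$$F(f^s,q^t)-F(f^t,q^t)\le C(t-s)^2.$$
Put $J(s,t)=V(f^s,q^t)$. If $q^t$ is the empirical distribution of a dataset of size $n\ge2$, then SPA and (5) give
$$J(s,t)-J(t,t)\le Cn(t-s)^2.\tag{8}$$

Suppose first that $q$ and $T$ are rational, with common denominator $N\ge2$. Put $t_i=\theta_iT$, with $\theta_i$ as in Lemma B.1. Then $q^{t_i}$ comes from a dataset of size $Nb_i$. By (8),
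$$J(t_{i+1},t_{i+1})-J(t_i,t_i)\le\big[J(t_{i+1},t_{i+1})-J(t_{i+1},t_i)\big]+CNT^2b_i(\theta_{i+1}-\theta_i)^2.$$
Sum over $i$ and let $R\to\infty$. The last terms vanish by Lemma B.1. The partial derivative
$$\partial_2J(s,t)=\sum_{e\in P}w_e(f^s)\sigma'(f^t_e)u_e$$
is continuous, so the sum of the brackets tends to $\int_0^T\partial_2J(t,t)\,dt$. Thus $J(T,T)-J(0,0)$ is at most this integral. Traversing the same points from $T$ to $0$ gives the reverse inequality. Rearranging the resulting equality,
$$\sum_{e\notin P}\big[w_e(f^T)-w_e(f)\big]\sigma(q_e)=\sum_{e\in P}\Big(\int_0^Tw_e(f^t)\sigma'(f^t_e)u_e\,dt-\Big[w_e(f^t)\sigma(f_e^t)\Big]_{t=0}^{t=T}\Big).\tag{9}$$
Translating $f$ and $q$ together and using continuity extends (9) to irrational $q$ and $T$.

**Step 4: A move changes only the weights on its path.** Fix $f$ and $T$ with $f$ and $f^T$ interior, and put $\nu_e=w_e(f^T)-w_e(f)$. The right side of (9) does not involve $q$. So the polynomial $\sum_{e\notin P}\nu_e\sigma(q_e)$ is constant near $q=f$ on the affine space $\{q:q_e=f_e\text{ for }e\in P\}$. It is therefore constant on that whole space.

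Deleting $P$ leaves one subtree at each vertex of the path, and each subtree contains an action. The affine space contains every distribution that gives each subtree the same mass as $f$ does. Fix the subtree at a path vertex $v$, with mass $m\in(0,1)$. Since $\sigma(x)=\sigma(1-x)$, we may measure $q_e$ on the side of $e$ away from the path. Write $\nu[a,b]$ for the sum of $\nu_e$ over the edges between vertices $a$ and $b$.

Take actions $a,b$ in this subtree, possibly equal, and let $c$ be the last common vertex of the paths from $v$ to $a$ and to $b$. Put mass $s$ on $a$ and $m-s$ on $b$, leaving the other subtrees unchanged. This subtree contributes
$$\nu[v,c]\,\sigma(m)+\nu[c,a]\,\sigma(s)+\nu[c,b]\,\sigma(m-s),$$
which cannot depend on $a$, $b$ or $s$. The coefficients of $s^2$ and $s$ give
$$\nu[c,a]+\nu[c,b]=0,\qquad\nu[c,a]+(2m-1)\nu[c,b]=0.$$
As $m<1$, we get $\nu[c,a]=\nu[c,b]=0$. Hence $\nu[v,c]$ is the same for all vertices $c$ that arise in this way.

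Every vertex $c$ of the subtree arises. If $c$ is an action, take $a=b=c$. Otherwise $c$ has at least two edges in the subtree leading away from $v$, and we choose $a$ and $b$ beyond different ones. For $c\neq v$ such edges exist because the degree is at least three. For $c=v$ they exist because the degree is at least four; this is the only use of the assumption on hidden forks.

So $\nu[v,c]=\nu[v,v]=0$ for all $c$, and therefore $\nu_e=0$ for all $e\notin P$.

**Step 5: The weights are constant.** The moves whose paths avoid $e$ span the directions that preserve $f_e$. By Step 4, $w_e(f)=\omega_e(f_e)$ for some continuous $\omega_e:(0,1)\to[0,\infty)$. Define
$$\Psi_e(x)=\omega_e(x)\sigma(x)-\int_{1/2}^x\omega_e(s)\sigma'(s)\,ds.$$
The left side of (9) is now zero, so (9) says that $\sum_e\Psi_e(f_e)$ is constant along every move. Take its mixed second difference along a witness pair of $e$. Every other edge cancels, leaving
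$$\Psi_e(x+s+t)-\Psi_e(x+s)-\Psi_e(x+t)+\Psi_e(x)=0$$
for all $x\in(0,1)$ and small $s,t$. Being continuous, $\Psi_e$ is affine, say with slope $k_e$.

It follows that $\omega_e$ is differentiable and $\omega_e'\sigma=k_e$. Thus
$$\omega_e(x)=k_e\log\frac{x}{1-x}+\text{constant}.$$
Nonnegativity on $(0,1)$ forces $k_e=0$.

By continuity, $F(f,p)=Q(p-f)$ on the whole simplex for one quadratic form $Q$. UN gives $Q(u_{ab})=\rho(a,b)$, which determines $Q$ by (2). Equation (5) then determines $L$. Since $L^*$ satisfies the same axioms, $L=L^*$. ∎

### Part 3: Hidden forks

Label the edges at a hidden fork $1,2,3$. Let $x(f)$ be the probability vector of masses in the three branches, and put $\sigma(x)=(\sigma(x_1),\sigma(x_2),\sigma(x_3))$.

Choose a smooth function $\Phi$ on $(0,\infty)^3$ that is homogeneous of degree one, is nonzero at $(1,1,1)$, and vanishes outside a narrow cone around that vector. Put $\eta(x)=\nabla\Phi(\sigma(x))$. We have $\sigma(x_1)+\sigma(x_2)-\sigma(x_3)=2x_1x_2$, and similarly for the other pairs. So $\eta$ vanishes unless $x$ is near the uniform vector, and it extends smoothly by zero to the boundary. The Hessian of $\Phi$ at any point annihilates that point, by homogeneity. Hence, for every direction $v$ with zero sum,
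$$\sum_i\sigma(x_i)\,\partial_v\eta_i(x)=0.\tag{10}$$

In the formula (4) for $L^*$, replace $\ell_i$ by $\ell_i+\varepsilon\eta_i(x(f))$ for $i=1,2,3$. For small $\varepsilon>0$ these weights are at least $\ell_i/2$. Part 1 proved SSI and WCPR one bracket at a time, so both persist. Continuity is clear, and UN holds because $\eta$ vanishes at point masses.

For alignment, fix target branch masses $r$ and consider
$$\Lambda(x)=\sum_i(\ell_i+\varepsilon\eta_i(x))\big[(r_i-x_i)^2-\kappa\sigma(r_i)\big].$$
Here $\kappa=1/(n-1)\le1$ for SPA and $\kappa=0$ for DPA. Put $z=r-x$, and let $v$ have zero sum with $v_iz_i\ge0$ for all $i$. By (10),
$$\partial_v\Lambda=-2\sum_i(\ell_i+\varepsilon\eta_i)v_iz_i+\varepsilon\sum_i\partial_v\eta_i\,\big[z_i^2-\kappa(\sigma(r_i)-\sigma(x_i))\big].$$
The second term is at most $C'\varepsilon|v|_\infty|z|_\infty$, where $C'$ depends only on $\eta$. A zero-sum vector in $\mathbb R^3$ has at least two coordinates whose absolute value is at least half the maximum. Some index has this property for both $v$ and $z$, so $\sum_iv_iz_i\ge\frac14|v|_\infty|z|_\infty$.

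Thus, for all sufficiently small $\varepsilon$, we have $\partial_v\Lambda<0$ whenever $v,z\ne0$. Integrating from $x(g)$ to $x(f)$ shows that an improvement strictly lowers $\Lambda$ unless $x(f)=x(g)$. The other edges behave as in Part 1, so SPA and DPA hold.

Finally, at the uniform vector $\sum_i\eta_i=\Phi(1,1,1)\ne0$, so the form $\sum_i\eta_iz_i^2$ is nonzero on zero-sum vectors. Different values of $\varepsilon$ therefore give different losses. ∎

*Remark.* For three unordered actions and fixed $n\ge2$, these losses are smooth and proper, both on samples and in expectation. They are not Bregman divergences plus a function of the data, since $F(f,p)-F(g,p)$ need not be affine in $p$. The fixed-$n$ Bregman representation stated by d'Eon et al. therefore needs an additional hypothesis, and we have not used it.

### Proof of Corollary 4.2

The tree of $d\ge3$ unordered actions is a star with unit edges and a center of degree $d$. For $d=2$ it is a single edge. The tree of a finite set of reals is a path whose vertices are all actions. Theorem 4.1 and (4) give both formulas.

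For distributions on $\mathbb R$ with finite mean, the argument of Part 1 applies with integrals over thresholds in place of sums over edges. Moreover $|L^*(f,y)-L^*(g,y)|\le2\|f-g\|$. Uniqueness follows because finitely supported predictions are dense. ∎

## C Proof of Theorem 4.3

Let $O$ be a nonempty set of distributions that is open in a finite-dimensional affine space. Call $F:O\times O\to\mathbb R$ *monotone of degree $n$* if

- $F(f,\cdot)$ is a polynomial of degree at most $n$ for each $f$;
- $F(f,p)\le F(g,p)$ whenever $f\succ_p g$;
- $F(p,p)<F(g,p)$ whenever $g\neq p$.

**Lemma C.1.** *Let $F$ be monotone of degree $n$. Suppose that $F$ is continuous in its first argument, or that $O$ is open in $\Delta(B)$ for a finite set $B$. Then some ball $U\subseteq O$ carries a smooth function $G$ that is monotone of degree $n$. Writing $\partial_u$ for the derivative in the first argument,*
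$$u\text{ compatible with }p-f\implies\partial_uG(f,p)\le0.\tag{11}$$

*Proof.* By polynomial interpolation, any nonempty open subset of $O$ contains points $p_1,\dots,p_M$ such that $F(f,p)=\sum_j\lambda_j(p)F(f,p_j)$ for fixed polynomials $\lambda_j$. We claim that the $p_j$ can be chosen so that each $F(\cdot,p_j)$ is bounded and measurable on a closed box $K\subset O$ with nonempty interior. This is clear in the continuous case.

In the finite case, fix $o\in B$ and use the coordinates $(f(a))_{a\ne o}$. If $z$ has nonnegative coordinates, then $\|z\|=\sum_{a\neq o}z(a)\rho(o,a)$. Any two such vectors are therefore compatible. Choose boxes $K,K'\subset O$ with every point of $K$ coordinatewise below every point of $K'$, and take the $p_j$ in $K'$. Each $F(\cdot,p_j)$ is then coordinatewise nonincreasing on $K$, hence bounded and Riemann integrable. This proves the claim.

Let $\varphi$ be a smooth probability density supported near zero. For $f,p$ in a small ball $U$ around the center of $K$, define
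$$G(f,p)=\int F(f+v,p+v)\varphi(v)\,dv=\sum_j\int_K F(x,p_j)\,\lambda_j(x+p-f)\,\varphi(x-f)\,dx.$$
The second expression is smooth, and is a polynomial of degree at most $n$ in $p$. The first inherits both inequalities, because improvements are invariant under translation.

Finally, let $u\ne0$ be compatible with $p-f$. Then $f+s'u\succ_{p+su}f$ for small $0<s'<s$. So $\partial_uG(f,p+su)\le0$, and letting $s\to0$ gives (11). ∎

A *loop* is a list $u_0,\dots,u_M$ with sum zero, in which $u_0\ne0$ and every $u_i$ is compatible with $u_0$.

**Lemma C.2.** *Under the hypotheses of Lemma C.1, the direction space of $O$ contains no loop.*

*Proof.* Suppose there is a loop. Take $p\in U$ and $f=p-tu_0$ with small $t\ge0$. By (11),
$$\partial_{u_0}G(f,p)=-\sum_{i\ge1}\partial_{u_i}G(f,p)\ge0.$$
So $G(p-tu_0,p)$ is nonincreasing in $t$. This contradicts $G(p,p)<G(p-tu_0,p)$ for $t>0$. ∎

Suppose the conclusion of Theorem 4.3 fails. In settings 1 and 2, $F_n$ is then monotone of degree $n$ on the interior of $\Delta(B)$ for every finite $B$. It suffices to find a loop of moves.

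**Setting 1.** We first recall the standard reason why some geodesic triangle has a side not contained in the other two. Suppose otherwise, and put
$$(x|y)_w=\tfrac12\big(\rho(w,x)+\rho(w,y)-\rho(x,y)\big).$$
By connectedness, a geodesic $[x,y]$ has a point on both $[w,x]$ and $[w,y]$. This point is at distance $(x|y)_w$ from $w$, and by the triangle inequality no point of $[x,y]$ is closer. The inclusion $[x,y]\subseteq[x,z]\cup[z,y]$ then gives $(x|y)_w\ge\min\{(x|z)_w,(z|y)_w\}$. This is the four-point condition, contrary to our assumption.

So some point $a\in[x,y]$ is at distance $4\varepsilon>0$ from $[x,z]\cup[z,y]$. Let $b$ be the point of $[x,y]$ at distance $\varepsilon$ from $a$ toward $y$. Form a closed walk: go from $a$ to $b$ to $y$, then along $[y,z]$ and $[z,x]$ in steps of length at most $\varepsilon$, and finally from $x$ to $a$.

Put $u_0=u_{ab}$. The moves $u_{by}$ and $u_{xa}$ are compatible with $u_0$ by (1), because $x,a,b,y$ lie in order on a geodesic. Each short step $u_{a'b'}$ satisfies
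$$\rho(a,b)+\rho(a',b')\le2\varepsilon\le\rho(a,b'),$$
so it is compatible with $u_0$ as well. The steps form a loop.

**Setting 2.** Label the cycle by the integers modulo $m\ge4$, and let $u_i=u_{i,i+1}$. By (1), $u_i$ is compatible with $u_0$ if $2\le\rho(0,i+1)+\rho(i,1)$. For $i=\pm1$, one of the two terms equals 2. Otherwise both are at least 1. So the $u_i$ form a loop.

**Setting 3.** Let $\beta$ be a smooth density supported in the unit ball, and let $\beta_a$ be its translate by $a$. Fix a unit vector $w$. Form a closed walk $a_0,a_1,\dots$ from $0$ to $w$ to $10w$, then along the sphere of radius 10 to $-10w$ in steps of length at most 1, and then back to $0$. Put $u_i=\beta_{a_{i+1}}-\beta_{a_i}$. Transporting by translation shows that $\|u_i\|\le|a_{i+1}-a_i|$.

For each $i$ we give a 1-Lipschitz function $h$ with $\int h\,d(u_0+u_i)=1+|a_{i+1}-a_i|$, which proves that $u_i$ is compatible with $u_0$.

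- For the steps along the axis, take $h(x)=\langle w,x\rangle$.
- For a step on the sphere with unit direction $w'$, take $h(x)=\langle w,x\rangle$ within distance 2 of the origin, and $h(x)=\langle w',x-a_i\rangle$ within distance 2 of $a_i$. These balls are 6 apart and $|h|\le2$ on each. So $h$ is 1-Lipschitz on their union, and extends to a 1-Lipschitz function on $\mathbb R^k$.

Thus the $u_i$ form a loop. Let $f_0$ be a Gaussian density, and let $O$ be a small ball around $f_0$ in $f_0+\operatorname{span}\{u_i\}$. Each $|u_i|$ is bounded by a multiple of $f_0$. So $O$ consists of smooth positive densities, and expanding $p^n$ shows that $F_n(f,\cdot)$ is a polynomial of degree at most $n$ on $O$. This contradicts Lemma C.2.

**Setting 4.** Let $B$ be the vertices of a regular $m$-gon with unit sides. Vertices $j\le m/2$ steps apart are at Euclidean distance
$$d_j=\frac{\sin(j\pi/m)}{\sin(\pi/m)}\ge\frac{2j}{\pi}.$$
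Hence $d_j^r\ge j$ for all $j$ above a threshold depending only on $r$. For each fixed $j\ge2$, we have $d_j^r\to j^r>j$ as $m\to\infty$. So for large $m$, the cost $|a-b|^r$ is at least the cycle metric on $B$, with equality for adjacent vertices.

Give $B$ the cycle metric, and let $O$ be a small ball around the uniform distribution. Suppose $f,g,p\in O$ and $f\succ_p g$ in this metric. Take optimal plans from $g$ to $f$ and from $f$ to $p$, and break their shipments into unit steps. This gives measures $\pi_1,\pi_2$ on adjacent pairs, with net effects $f-g$ and $p-f$, and with combined mass $\|p-g\|$.

If $O$ is small, this mass is below $\min_ag(a)$. Leaving the remaining mass in place then completes $\pi_1+\pi_2$ to a plan from $g$ to $p$. Its cost under $|a-b|^r$ is $\|p-g\|$, so it is optimal for that cost. Carrying out $\pi_1$ produces $f$.

Every cycle-metric improvement in $O$ is thus an improvement in the sense of setting 4. So $F_n$ is monotone on $O$ for the cycle metric, and the loop of setting 2 contradicts Lemma C.2. ∎

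### Proof of Corollary 4.4

If $\rho$ is not a tree metric, Theorem 4.3 rules out DPA. Otherwise, let $B\subseteq A$ be finite. Each non-action vertex of its tree lies on the path between two actions $a,b$, at some distance $t$ from $a$. Add to $B$ the point at distance $t$ from $a$ along a geodesic from $a$ to $b$. In the tree of the enlarged set, this point lies on the same path at the same distance, so it occupies that vertex. The enlarged set has no hidden fork, and Theorem 4.1 applies. ∎

## D Proof of Theorem 4.5

**Statement 1 implies statement 2.** This is immediate.

**Statement 2 implies statement 3.** Lemma C.1 gives a smooth $G$ that is monotone of degree one. The derivative $\partial_uG(f,p)$ is affine in $p$, and it vanishes at $p=f$ by propriety. Hence
$$\partial_uG(f,p)=-H_f(u,p-f)$$
for a bilinear form $H_f$. The gradient of $f\mapsto G(f,f)$ equals the gradient of $G$ in its second argument, which does not depend on that argument. So $-H_f$ is the Hessian of $f\mapsto G(f,f)$, and $H_f$ is symmetric.

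By (11), $H_f(u,v)\ge0$ for compatible $u,v$, and in particular $H_f(u,u)\ge0$. Let $H$ be the average of $H_f$ over a closed ball inside $U$. Then $H(u,u)>0$ for $u\ne0$. Otherwise $H_f(u,u)$ would vanish on the ball, and $G(p-tu,p)$ would be constant in $t$ there.

Put $\tau(a,b)=H(u_{ab},u_{ab})$. Any four actions, not necessarily distinct, can be paired in three ways. For a pairing $X$, let $\rho(X)$ and $\tau(X)$ be the sums over its two pairs. By (1) and (2), for every ordering $X,Y,Z$ of the three pairings,
$$\rho(X)\le\rho(Y)\implies\tau(Z)\le\tau(Y).\tag{12}$$
Order the pairings so that $\rho(X)\le\rho(Y)\le\rho(Z)$. Three applications of (12) give $\tau(X)\le\tau(Y)=\tau(Z)$. So $\tau$ satisfies the four-point condition, which includes the triangle inequality when two points coincide. Thus $\tau$ is a tree metric.

Let $S$ be the set of actions on one side of an edge of its tree. Take $a,a'\in S$ and $b,b'\notin S$, and put $Y=\{aa',bb'\}$ and $X=\{ab,a'b'\}$. The third pairing $Z$ crosses the edge twice, so $\tau(Z)>\tau(Y)$. By (12), $\rho(X)>\rho(Y)$. Hence $S$ is a Buneman split. Any two distinct actions are separated by some edge, which proves statement 3.

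**Statement 3 implies statement 1.** Let
$$D(f,p)=\sum_S(f(S)-p(S))^2,$$
summed over all Buneman splits. We claim that $f\succ_p g$ implies $D(f,p)<D(g,p)$.

Take optimal plans $\pi_1$ from $g$ to $f$ and $\pi_2$ from $f$ to $p$. Their sum transports $g+f$ to $f+p$ at cost $\|p-g\|$, so it is optimal. It cannot ship mass across a Buneman split $S$ in both directions. If it contained $a\to b$ and $b'\to a'$ with $a,a'\in S$ and $b,b'\notin S$, then rerouting some mass as $a\to a'$ and $b'\to b$ would be strictly cheaper.

So $f(S)$ lies between $g(S)$ and $p(S)$ for every Buneman split. Since $f\ne g$, the plan $\pi_1$ ships mass between two distinct actions. Some Buneman split $S$ separates them, and nothing crosses it in the other direction, so $f(S)\ne g(S)$. This proves the claim.

Now set $L(f,y)=D(f,\bar p(y))$. The claim gives SPA and, since $D$ is symmetric, CPR. The expected loss is $D(f,p)$ plus a term independent of $f$, which gives DPA. EDS and ZM hold by construction. ∎
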